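# BOUNDED ITERATES OF THE SEQUENTIAL COMPLETE INERTIAL BREGMAN ADMM WITH LARGE RELAXATION FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Xia, Zhang and Li for the sequential complete inertial Bregman ADMM (SCIB-ADMM) assumes bounded iterates. When the last constraint matrix is the identity, it admits an unbounded region of relaxation factors $(\tau,\eta)$. This paper asks which starting points give bounded iterates in that region. Under their assumptions, if the reduced objective is level-bounded and the subproblems are strongly convex, bounded runs always exist and all other runs diverge geometrically. For weakly convex, possibly nonsmooth, blocks satisfying an explicit gap condition, the starting points of bounded runs form a Lipschitz graph whose codimension is the number of constraints. For $C^2$ data with nonzero inertial parameters and the Kurdyka–Łojasiewicz property, they form a null set throughout the region. Under explicit curvature bounds, the bounded runs tend, as $\tau\to\infty$, to an implicit method that does not split the problem. An example shows that, without the additional hypotheses, an open set of starting points can converge.

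**Keywords** Multi-block nonconvex problems, alternating direction method of multipliers, relaxation factors, bounded iterates, invariant graph.

**MSC(2020)** 90C26, 65K10, 37D10.

## 1. Introduction

Consider the multi-block nonconvex problem

$$\min\ \sum_{i=1}^l f_i(u_i)+g(v)\quad\text{s.t.}\quad \sum_{i=1}^l P_iu_i+v=r, \tag{1.1}$$

where $f_i:\mathbb R^{p_i}\to\mathbb R\cup\{+\infty\}$, $g:\mathbb R^m\to\mathbb R$ and $P_i\in\mathbb R^{m\times p_i}$. Write $u=(u_1,\dots,u_l)\in\mathbb R^p$, $P=(P_1,\dots,P_l)$ and $f(u)=\sum_if_i(u_i)$. The reduced objective and the augmented Lagrangian function are

$$F(u)=f(u)+g(r-Pu),$$
$$\mathcal L_\beta(u,v,w)=f(u)+g(v)-\langle w,Pu+v-r\rangle+\frac\beta2\|Pu+v-r\|^2 .$$

Symmetric versions of the alternating direction method of multipliers (ADMM) update the multiplier twice per iteration, with relaxation factors $\tau$ and $\eta$. For convex problems, He, Ma and Yuan [6] proved convergence in a domain contained in the strip $0<\tau+\eta<2$. Nonconvex multi-block versions were studied by Jian et al. [8] and Wang et al. [15]. Xia, Zhang and Li [17] added inertia and Bregman distances to every subproblem, which gives the SCIB-ADMM. Under the Kurdyka–Łojasiewicz (KL) property, they proved that every *bounded* run converges when $(\tau,\eta)$ lies in a set $S_1\cup S_2$. The part $S_2$ lies in the strip above. The other part is unbounded:

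$$S_1=\Big\{(\tau,\eta):\ \eta<\tfrac12,\ \ \tau+\eta>2+\frac{2(l+5)(1-\eta)^2}{1-2\eta}\Big\}. \tag{1.2}$$

Since $(1-\eta)^2\ge1-2\eta$, one has $\tau+\eta>2l+12$ on $S_1$.

Sufficient conditions for boundedness are known for a single multiplier update with step size in $(0,2)$, see [7, 10, 16]; convergence rates in that range are given in [5]. Themelis and Patrinos [14] showed by examples that relaxation beyond 2 can fail. None of these results describes the bounded runs in a region such as $S_1$. If $u$ is frozen, $g=0$ and the $v$-step has no proximal or inertial term, each iteration multiplies the constraint residual by $1-\tau-\eta$. In general, however, the $u$-steps feed back into the residual with gain $\tau$, which is as large as this expansion. This leads to the following question.

> For $(\tau,\eta)\in S_1$, which starting points satisfy the boundedness hypothesis, and what method do their runs follow?

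The contributions are as follows.

Firstly, the hypothesis can always be met. Suppose that the assumptions of [17] hold, $F$ is level-bounded and the subproblems are strongly convex. Then every primal history with $u^0\in\operatorname{dom}f$ extends to a bounded run, and every unbounded run diverges geometrically (Theorem 3.1).

Secondly, the hypothesis is met only exceptionally in two broad settings. For weakly convex $f_i$ and under an explicit gap condition, the extension is unique and depends Lipschitz continuously on the history (Theorem 3.2). Subject to curvature bounds, the gap condition holds for all large $\tau$, and on all of $S_1$ when $l=1$ (Corollary 3.1). For $C^2$ data with nonzero inertial parameters and the KL property, almost every run is unbounded on all of $S_1$, with no gap condition (Theorem 3.3). Some additional hypothesis is necessary (Proposition 4.1).

Thirdly, under the same curvature bounds, the bounded runs are identified as $\tau\to\infty$ (Theorem 3.4). In the simplest case their limit is the inertial Bregman proximal point method for the *unsplit* objective $F$. The exceptional starting point therefore encodes the solution of the coupled subproblem that splitting is meant to avoid.

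Several ideas come from other fields. The selection of one bounded path by an initial jump parallels the saddle-path theory of Blanchard and Kahn [2]. Exponentially weighted estimates are standard for inertial manifolds [12] and in dominance theory [4]. The last step of the proof of Theorem 3.3 follows the saddle-avoidance argument of Lee et al. [9], which was applied to Bregman ADMM in [11]. Those results concern strict saddles of smooth problems, whereas here even global minimizers are unstable.

Section 2 collects preliminaries. Section 3 states the method and proves the main results. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

The Bregman distance of a differentiable convex function $\phi$ is $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. A function is level-bounded if all its sublevel sets are bounded. The symbol $\partial$ denotes the limiting subdifferential, and $\Delta x^k=x^k-x^{k-1}$. If $\nabla g$ is $L_g$-Lipschitz continuous, then

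$$|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le\tfrac{L_g}2\|y-x\|^2. \tag{2.1}$$

**Lemma 2.1** ([3], a consequence of the Brouwer degree). *Let $\Phi:[0,1]\times\mathbb R^m\to\mathbb R^m$ be continuous, with a bounded zero set. If $\Phi(0,\cdot)$ is an invertible affine map, then $\Phi(1,\cdot)$ has a zero.*

**Lemma 2.2** ([1]). *Let $\chi$ be proper, lower semicontinuous and convex, and let $A$ be Lipschitz continuous and $\mu$-strongly monotone with $\mu>0$. Then $(\partial\chi+A)^{-1}$ is everywhere defined, single-valued and $1/\mu$-Lipschitz continuous.*

**Lemma 2.3** ([13, Theorem III.7]). *Let $z^*$ be a fixed point of a $C^1$ local diffeomorphism $G$, and let $DG(z^*)$ have an eigenvalue of modulus greater than one. Then $z^*$ has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension.*

## 3. Boundedness analysis

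### 3.1. SCIB-ADMM description

For problem (1.1), the iteration of [17] is

$$
\begin{aligned}
\bar u_i^k&=u_i^k+\sigma_i\Delta u_i^k,\\
u_i^{k+1}&\in\arg\min_{u_i}\big\{\mathcal L_\beta(u_{<i}^{k+1},u_i,u^k_{>i},v^k,w^k)+D_{\phi_i}(u_i,\bar u_i^k)\big\},\quad i=1,\dots,l,\\
w^{k+\frac12}&=w^k-\tau\beta(Pu^{k+1}+v^k-r),\\
v^{k+1}&\in\arg\min_v\big\{\mathcal L_\beta(u^{k+1},v,w^{k+\frac12})+D_\psi(v,v^k)-\rho\langle v,\Delta v^k\rangle\big\},\\
w^{k+1}&=w^{k+\frac12}-\eta\beta(Pu^{k+1}+v^{k+1}-r).
\end{aligned}\tag{3.1}
$$

Its state is $z^k=(u^k,u^{k-1},v^k,v^{k-1},w^k)\in\mathbb R^{2p+3m}$. A *run* is a sequence $\{z^k\}_{k\ge0}$ satisfying (3.1). Denote

$$s=\tau+\eta,\qquad t=1-\eta,\qquad n=l+6 .$$

**Assumption 3.1.** *(i) Each $f_i$ is proper and lower semicontinuous, and $\nabla g$ is $L_g$-Lipschitz continuous.*

*(ii) Each $\phi_i$ is $\ell_i$-strongly convex, and $\nabla\phi_i$ is $L_i$-Lipschitz continuous.*

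*(iii) $\psi$ is convex, and $\nabla\psi$ is $L_\psi$-Lipschitz continuous.*

**Assumption 3.2.** *$(\tau,\eta)\in S_1$, $\beta>0$ and $\delta=\min\{\delta_1,\dots,\delta_{l+1}\}>0$, where*

$$
\begin{aligned}
\delta_i&=\frac{\ell_i-1-\sigma_i^2L_i^2}{2}-\frac{n\beta t^2}{s}\|P_i\|^2,\qquad i=1,\dots,l,\\
\delta_{l+1}&=\frac{\beta(1-2\eta)-L_g-L_\psi^2-\rho^2-2}{2}-\frac{\beta^2(nt^2-\eta^2)+n(L_g^2+2L_\psi^2+2\rho^2)}{s\beta}.
\end{aligned}
$$

These are Assumptions 3.1 and 3.2 of [17] on $S_1$, with the inequality for $\ell_i$ taken strictly. Since $t>|\eta|$, the number $\delta$ does not decrease when $\tau$ increases. The next assumption makes all subproblems strongly convex, so that $z^{k+1}$ is a continuous function of $z^k$.

**Assumption 3.3.** *$\beta>L_g$, and $f_i+\frac{\nu_i}2\|\cdot\|^2$ is convex for some $0\le\nu_i<\ell_i+\beta\lambda_{\min}(P_i^{\rm T}P_i)$.*

For $k\ge0$, define $h^k,e^k,q^k,d^k$ by

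$$h^k=Pu^k+v^k-r,\qquad e^k=Pu^{k+1}+v^k-r,$$
$$q^k=w^k-t\beta h^k=\nabla g(v^k)+\nabla\psi(v^k)-\nabla\psi(v^{k-1})-d^k. \tag{3.2}$$

The optimality condition of the $v$-subproblem gives

$$d^{k+1}=\rho\Delta v^k,\qquad w^{k+\frac12}=q^{k+1}+\beta h^{k+1}.$$

Hence the first multiplier update and the optimality conditions of the $u_i$-subproblems read

$$h^{k+1}+(s-1)h^k+\tau P\Delta u^{k+1}+\beta^{-1}\Delta q^{k+1}=0, \tag{3.3}$$

$$0\in\partial f_i(u_i^{k+1})+\nabla\phi_i(u_i^{k+1})-\nabla\phi_i(\bar u_i^k)+P_i^{\rm T}\Big(-q^k+\eta\beta h^k+\beta\sum_{j\le i}P_j\Delta u_j^{k+1}\Big). \tag{3.4}$$

The vector $a=(u^0,u^{-1},v^{-1},d^0)$ is called the *history*. By (3.2), the map $z^0\mapsto(a,v^0)$ is a bi-Lipschitz change of coordinates.

**Remark 3.1.** The vector $d^0$ plays the role of $\rho\Delta v^{-1}$. For fixed $a$, the map $v^0\mapsto w^{-1/2}=q^0+\beta h^0$ is strongly monotone when $\beta>L_g$, and hence bijective. Choosing $v^0$ is thus the same as choosing the initial multiplier when the cycle (3.1) is entered at the $v$-step.

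### 3.2. Existence of bounded runs

Following [17], set $\kappa=\frac{n(2\rho^2+L_\psi^2)}{s\beta}+\frac{\rho^2}2$ and define the auxiliary function

$$E_k=\mathcal L_\beta(u^k,v^k,w^k)+\sum_{i=1}^l\frac{\sigma_i^2L_i^2}2\|\Delta u_i^k\|^2+\kappa\|\Delta v^k\|^2+\frac{n}{s\beta}\|d^k\|^2 .$$

Theorem 3.2 of [17] states that, under Assumptions 3.1 and 3.2 and the KL property of the auxiliary function, every bounded run converges to a critical point of $\mathcal L_\beta$. The next lemma is [17, Lemma 3.1]. Its proof is recalled because it is needed from $k=0$.

**Lemma 3.1.** *If Assumptions 3.1 and 3.2 hold, then*

$$E_{k+1}\le E_k-\delta\big(\|\Delta u^{k+1}\|^2+\|\Delta v^{k+1}\|^2\big),\qquad k\ge0 .$$

**Proof.** Compare $u_i^{k+1}$ with $u_i^k$ in the $u_i$-subproblem. This step changes $\mathcal L_\beta$ by at most

$$\langle\nabla\phi_i(\bar u_i^k)-\nabla\phi_i(u_i^k),\Delta u_i^{k+1}\rangle-D_{\phi_i}(u_i^{k+1},u_i^k)\le\frac{\sigma_i^2L_i^2}{2}\|\Delta u_i^k\|^2-\frac{\ell_i-1}2\|\Delta u_i^{k+1}\|^2 .$$

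By (2.1) and its optimality condition, the $v$-step changes $\mathcal L_\beta$ by at most

$$\frac{\rho^2}2\|\Delta v^k\|^2-\frac{\beta-L_g-L_\psi^2-2}{2}\|\Delta v^{k+1}\|^2 .$$

The two multiplier steps change it by

$$\tau\beta\|e^k\|^2+\eta\beta\|h^{k+1}\|^2=\frac{\tau\eta\beta}s\|\Delta v^{k+1}\|^2+\frac1{s\beta}\|\Delta w^{k+1}\|^2 .$$

By (3.2), $\Delta w^{k+1}$ is a sum of $n$ terms, and

$$
\begin{aligned}
\frac1n\|\Delta w^{k+1}\|^2\le{}&t^2\beta^2\sum_i\|P_i\Delta u_i^{k+1}\|^2+(t^2\beta^2+L_g^2+L_\psi^2)\|\Delta v^{k+1}\|^2\\
&+(L_\psi^2+\rho^2)\|\Delta v^k\|^2+\|d^k\|^2 .
\end{aligned}\tag{3.5}
$$

Adding these estimates and using $\tau\eta=s\eta-\eta^2$ proves the lemma. □

Denote $R_k=\|h^k\|+\|\Delta u^k\|+\|\Delta v^k\|+\|d^k\|$ and $F_*=\inf F$. The number $F_*$ is finite when $F$ is level-bounded.

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold. There are constants $C$ and $C_a$, the latter depending on the history, with the following properties. Both can be kept fixed when $\tau$ is increased.*

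*(i) If $u^k\in\operatorname{dom}f$, then $|E_k-F(u^k)|\le CR_k^2$. If also $h^k=0$, then $E_k\ge F(u^k)$.*

*(ii) $R_k^2\le C(E_{k-3}-E_k)$ for $k\ge3$, and $R_k^2\le C(E_0-E_k+R_0^2)$ for $k\ge1$.*

*(iii) $E_0\le F(u^0)-\|h^0\|^2+C_a(1+\|h^0\|)$.*

*(iv) If $F$ is level-bounded, $u^0\in\operatorname{dom}f$ and $E_K\ge F_*$, then $\|z^k\|\le C_a$ for $0\le k\le K$. Here $C_a$ is independent of $K$ and $v^0$.*

**Proof.** Substituting (3.2) into $\mathcal L_\beta$ gives

$$
\begin{aligned}
\mathcal L_\beta(u^k,v^k,w^k)={}&F(u^k)+\big[g(v^k)-g(v^k-h^k)-\langle\nabla g(v^k),h^k\rangle\big]\\
&-\langle\nabla\psi(v^k)-\nabla\psi(v^{k-1})-d^k,h^k\rangle-\frac{\beta(1-2\eta)}2\|h^k\|^2 .
\end{aligned}\tag{3.6}
$$

Together with (2.1), this proves (i).

The multiplier updates give $h^{k+1}=\frac\tau s\Delta v^{k+1}-\frac1{s\beta}\Delta w^{k+1}$. Hence (ii) follows from (3.5), Lemma 3.1 and $d^{k+1}=\rho\Delta v^k$.

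For (iii), note that $h^0-\Delta v^0=Pu^0+v^{-1}-r$ depends only on $a$. Since $\nabla\psi$ is monotone and Lipschitz continuous, the inner product involving $\psi$ in (3.6) contributes at most $C_a(1+\|h^0\|)$. The resulting coefficient of $\|h^0\|^2$ in the bound for $E_0$ is $\frac{L_g}2+\kappa-\frac{\beta(1-2\eta)}2$. It is less than $-1$ because $\delta_{l+1}>0$.

For (iv), one has $E_0\ge E_k\ge F_*$ for $k\le K$. By (iii), this bounds $h^0$, and hence $v^0$, $R_0$ and $E_0$. Then (ii) bounds $R_k$, and (i) bounds $F(u^k)$ from above. Thus $u^k$ is bounded, and so are $v^k=r-Pu^k+h^k$ and, by (3.2), $w^k$. □

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $F$ be level-bounded.*

*(i) A run is bounded if and only if $E_k\ge F_*$ for all $k$. For any other run, there is $\theta>1$ such that $\|z^k\|\ge\theta^k$ for all large $k$.*

*(ii) Let Assumption 3.3 also hold. For every history with $u^0\in\operatorname{dom}f$, the set of $v^0$ giving a bounded run is nonempty and bounded.*

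**Proof.** (i) If $E_k\ge F_*$ for all $k$, apply Lemma 3.2(iv) to the run started at $z^1$. It shows that the run is bounded.

Otherwise $F_*-E_k$ is eventually positive and nondecreasing. By Lemma 3.2(i) and (ii), there is $C'>1$ such that, for large $k$,

$$F_*-E_k\le CR_k^2\le C'(E_{k-3}-E_k).$$

Therefore $F_*-E_{k-3}\le(1-1/C')(F_*-E_k)$. So $F_*-E_k$ grows geometrically, and hence so does $R_k$. Since $R_k\le C(1+\|z^k\|)$, assertion (i) follows.

(ii) The set is bounded by (i) and Lemma 3.2(iv). To show that it is nonempty, fix $K\ge1$. It is first shown that the continuous map $v^0\mapsto h^K$ has a zero. The problem is deformed in two stages, with $a$ fixed and $w^0$ defined by (3.2).

*Stage 1.* For $\theta\in(0,1]$, replace $f_i$ by $f_i+\frac{1-\theta}{2\theta}\|\cdot-u_i^0\|^2$. For $\theta=0$, replace it by its restriction to the single point $u_i^0$. The subproblems are strongly convex and $u_i^0\in\operatorname{dom}f_i$. Hence $h^K$ is continuous in $(\theta,v^0)\in[0,1]\times\mathbb R^m$.

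Assumptions 3.1 and 3.2 persist, $E_0$ does not depend on $\theta$, and the reduced objective can only increase. If $h^K=0$, then Lemmas 3.1 and 3.2(i) give $E_0\ge E_K\ge F_*$. By Lemma 3.2(iii), the zeros are bounded uniformly in $\theta$.

*Stage 2.* Now $u^k=u^0$ for all $k\ge0$. Replace $(g,\psi,\rho)$ by $(\theta g,\theta\psi,\theta\rho)$, with $\theta\in[0,1]$. The assumptions persist with the same $L_g$ and $L_\psi$, and $h^K$ is again continuous. Let $F_\theta$ be the reduced objective. At a zero,

$$F_\theta(u^0)\le E_K\le E_0\le F_\theta(u^0)-\|h^0\|^2+C_a(1+\|h^0\|),$$

with $C_a$ independent of $\theta$. So the zeros are again uniformly bounded.

At $\theta=0$, one has $q^0=-d^0$ and $q^k=0$ for $k\ge1$. Thus (3.3) gives

$$h^K=(1-s)^{K-1}\big((1-s)h^0-d^0/\beta\big),$$

which is an invertible affine function of $v^0$.

By Lemma 2.1, the original problem has a point $v_K^0$ whose run satisfies $h^K=0$. That run has $E_K\ge F_*$. Lemma 3.2(iv) gives $\|z^k\|\le C_a$ for $0\le k\le K$, with $C_a$ independent of $K$. By continuity, any cluster point of $\{v_K^0\}$ generates a run with $\|z^k\|\le C_a$ for all $k$. □

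### 3.3. Structure of the bounded runs for weakly convex blocks

For $\lambda>1$, denote

$$\gamma=\frac1\beta\Big[L_g+\Big(1+\frac1\lambda\Big)\Big(L_\psi+\frac{|\rho|}\lambda\Big)\Big],\qquad
\varepsilon=\frac{(\lambda+t)(1+1/\lambda)+(\lambda+1)\gamma}{s-1-\lambda-(\lambda+1)\gamma},$$

$$\omega=\Big(\frac12-\eta\Big)\Big(1-\frac1\lambda\Big)+\frac1{2l}-\frac1{2\lambda},\qquad
\mu_i=\ell_i-\nu_i-L_i\Big(\frac{|1+\sigma_i|}\lambda+\frac{|\sigma_i|}{\lambda^2}\Big).$$

**Assumption 3.4** (Gap condition). *$\eta<\frac12$, and there is $\lambda>1$ with $\lambda\ge l$ such that*

*(i) $s-1>\lambda+(\lambda+1)\gamma$;*

*(ii) $|\eta|\varepsilon+\gamma(1+\varepsilon)\le\omega$;*

*(iii) $\mu_i>0$ for $i=1,\dots,l$.*

The following estimate is the main tool. A tilde denotes the difference of corresponding quantities of two runs.

**Lemma 3.3.** *If Assumptions 3.1, 3.3 and 3.4 hold, there is $C$ such that any two runs satisfy*

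$$\|\tilde v^0\|\le C\big(\|\tilde a\|+\lambda^{-K}\|\tilde z^K\|\big)\qquad\text{for all }K\ge1. \tag{3.7}$$

**Proof.** Equip sequences indexed by $k=0,\dots,K-1$ with the inner product

$$\langle x,y\rangle_\lambda=\sum_{k=0}^{K-1}\lambda^{-2k}\langle x^k,y^k\rangle .$$

Let $(Bx)^k=x^{k-1}$ and $(Tx)^k=x^{k+1}$, with missing entries set to zero. Then $\|B\|_\lambda\le1/\lambda$ and $\|T\|_\lambda\le\lambda$. Put

$$X_i^k=\tilde u_i^{k+1},\qquad U_i=P_iX_i,\qquad U=\sum_iU_i,\qquad \Xi=\|\tilde a\|+\lambda^{-K}\|\tilde z^K\| .$$

Below, $O(\Xi)$ denotes a sequence of norm at most $C\Xi$. All constants are independent of $K$ and of the two runs.

*Step 1: the half-step residual is controlled by $U$.* By definition,

$$\tilde v=\tilde e-U,\qquad \tilde h=\tilde e-(I-B)U+O(\Xi). \tag{3.8}$$

From (3.2) and $d^{k+1}=\rho\Delta v^k$, one has

$$\|\tilde q\|_\lambda\le\beta\gamma\|\tilde v\|_\lambda+C\Xi\le\beta\gamma\big(\|\tilde e\|_\lambda+\|U\|_\lambda\big)+C\Xi. \tag{3.9}$$

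Both $\tilde h^K$ and $\tilde q^K$ are linear functions of $\tilde z^K$. Hence (3.3) gives

$$\big((s-1)I+T\big)\tilde h+\tau(I-B)U+\beta^{-1}(T-I)\tilde q=O(\Xi).$$

Insert (3.8) and use $s-1-\tau=-t$. The term of order $\tau$ cancels, and

$$\big((s-1)I+T\big)\tilde e=(T-tI)(I-B)U-\beta^{-1}(T-I)\tilde q+O(\Xi).$$

Taking norms and using (3.9) and Assumption 3.4(i), one obtains

$$\|\tilde e\|_\lambda\le\varepsilon\|U\|_\lambda+C\Xi,\qquad \|\tilde q\|_\lambda\le\beta\gamma(1+\varepsilon)\|U\|_\lambda+C\Xi. \tag{3.10}$$

*Step 2: the sequential sweep is coercive.* Let $b_{ji}=\langle(I-B)U_j,U_i\rangle_\lambda$. Then

$$\sum_{j\le i}b_{ji}=\frac12\langle(I-B)U,U\rangle_\lambda+\frac12\sum_ib_{ii}+\frac12\sum_{j<i}(b_{ji}-b_{ij}).$$

Moreover,

$$|b_{ji}-b_{ij}|\le\frac2\lambda\|U_i\|_\lambda\|U_j\|_\lambda,\qquad \sum_{j<i}\|U_i\|_\lambda\|U_j\|_\lambda\le\frac{l-1}2\sum_i\|U_i\|_\lambda^2 .$$

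Since $\eta<\frac12$, $\lambda\ge l$ and $\|U\|_\lambda^2\le l\sum_i\|U_i\|_\lambda^2$, it follows that

$$
\begin{aligned}
\sum_{j\le i}b_{ji}-\eta\langle(I-B)U,U\rangle_\lambda
&\ge\Big(\frac12-\eta\Big)\Big(1-\frac1\lambda\Big)\|U\|_\lambda^2+\frac12\Big(1-\frac l\lambda\Big)\sum_i\|U_i\|_\lambda^2\\
&\ge\omega\|U\|_\lambda^2 .
\end{aligned}\tag{3.11}
$$

*Step 3: monotonicity.* Subtract the inclusions (3.4) of the two runs, pair the result with $X_i$, and sum over $i$. The operator $\partial f_i+\nabla\phi_i$ is $(\ell_i-\nu_i)$-strongly monotone. The difference of the extrapolated points is $(1+\sigma_i)BX_i-\sigma_iB^2X_i+O(\Xi)$. Using (3.8) and (3.11), one has

$$0\ge\sum_i\mu_i\|X_i\|_\lambda^2+\beta\omega\|U\|_\lambda^2-\langle\tilde q,U\rangle_\lambda+\eta\beta\langle\tilde e,U\rangle_\lambda-C\Xi\|X\|_\lambda .$$

By (3.10) and Assumption 3.4(ii), the three middle terms sum to at least $-C\Xi\|X\|_\lambda$. Assumption 3.4(iii) now gives $\|X\|_\lambda\le C\Xi$. Finally,

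$$\|\tilde v^0\|\le\|\tilde e\|_\lambda+\|U\|_\lambda\le C\Xi. \qquad\square$$

**Theorem 3.2.** *Let Assumptions 3.1, 3.3 and 3.4 hold.*

*(i) In the coordinates $(a,v^0)$, the starting points of bounded runs form the graph of a Lipschitz continuous map $a\mapsto V(a)$, defined on a subset of the histories. They have Hausdorff codimension at least $m$ and Lebesgue measure zero.*

*(ii) Suppose also that Assumption 3.2 holds and $F$ is level-bounded. Then $V(a)$ is defined for every history with $u^0\in\operatorname{dom}f$. If $\{z_*^k\}$ is the run from $(a,V(a))$, then the run from $(a,v^0)$ satisfies*

$$\|z^k-z_*^k\|\ge C^{-1}\lambda^k\|v^0-V(a)\|,\qquad k\ge1 .$$

*If, in addition, the auxiliary function has the KL property, then this run converges if and only if $v^0=V(a)$.*

**Proof.** For two bounded runs, let $K\to\infty$ in (3.7). This gives $\|\tilde v^0\|\le C\|\tilde a\|$, so the bounded starting points form a Lipschitz graph. Bi-Lipschitz changes of coordinates preserve Hausdorff dimension and null sets, which proves (i).

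In (ii), existence is Theorem 3.1(ii), and the lower bound is (3.7) with $\tilde a=0$. The last assertion follows from [17, Theorem 3.2]. □

**Remark 3.2.** (i) The points $v_K^0$ in the proof of Theorem 3.1 approximate the graph. Indeed, (3.7) and Lemma 3.2(iv) give $\|v_K^0-V(a)\|=O(\lambda^{-K})$.

(ii) In practice one starts with $u^{-1}=u^0$ and $v^{-1}=v^0$. Then $q^0=\nabla g(v^0)-d^0$ and $d^1=0$. For two such runs, (3.9) and hence (3.7) hold with $\tilde a$ replaced by $(\tilde u^0,\tilde d^0)$. Thus the bounded starting points also form a null set within this subspace.

**Corollary 3.1.** *Assumption 3.4 holds in each of the following cases.*

*(i) $\eta<\frac12$, the curvature bounds*

$$\nu_i<\ell_i\quad(i=1,\dots,l),\qquad L_g+L_\psi<\beta\Big(\frac12-\eta+\frac1{2l}\Big) \tag{3.12}$$

*hold, and $\tau\ge\tau_0$. The threshold $\tau_0$ depends only on $l,\beta,\eta,\rho,\sigma_i,\ell_i,\nu_i,L_i,L_g,L_\psi$.*

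*(ii) $l=1$, $(\tau,\eta)$ is any point of $S_1$, and*

$$\beta(1-\eta)\ge8L_g+10L_\psi+\tfrac52|\rho|,\qquad \ell_1-\nu_1>\frac{4|1+\sigma_1|+|\sigma_1|}{16}L_1 .$$

*In this case one may take $\lambda=4$.*

**Proof.** (i) By (3.12), a large $\lambda$ gives $\mu_i>0$ and $\gamma<\omega$. For this $\lambda$, one has $\varepsilon\to0$ as $\tau\to\infty$.

(ii) For $\lambda=4$ one has $\mu_1>0$, $\omega=3t/4$ and $\gamma\le t/8$. By (1.2),

$$s>2+\frac{12t^2}{2t-1}=6t+5+\frac3{2t-1}.$$

Hence Assumption 3.4(i) holds, and

$$\varepsilon\le\frac{40+15t}{43t+24/(2t-1)} .$$

For Assumption 3.4(ii), it suffices that $\varepsilon(8|1-t|+t)\le5t$. This follows from

$$(40+15t)(8|1-t|+t)\le215t^2+\frac{120t}{2t-1}. \tag{3.13}$$

For $t\ge1$, the right side of (3.13) exceeds the left by at least $80t^2-240t+380>0$. For $\frac12<t\le1$, the difference is $320t^2+160t-320+\frac{120t}{2t-1}$. It is at least $160-320+210>0$ when $t\le0.7$, and at least $268-320+120>0$ when $t\ge0.7$. □

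### 3.4. Smooth problems on the whole region

When every block carries inertia, the iteration is locally invertible, and the gap condition can be dropped.

**Theorem 3.3.** *Let Assumptions 3.1–3.3 hold. Suppose that $f_i,g,\phi_i,\psi$ are $C^2$ on the whole space, that $\rho\ne0$ and all $\sigma_i\neq0$, and that the auxiliary function has the KL property. Then the starting points of bounded runs have Lebesgue measure zero.*

**Proof.** By the implicit function theorem, the map $G:z^k\mapsto z^{k+1}$ is $C^1$.

Suppose that a tangent vector at $z^0$ is annihilated by $DG$. Then the variations of $u^1,u^0,v^1,v^0,w^1$ vanish. The multiplier updates show that those of $w^{1/2}$ and $w^0$ vanish. The optimality conditions show that those of $v^{-1}$ and $u_i^{-1}$ vanish, because $\rho\neq0$ and $\sigma_i\nabla^2\phi_i$ is invertible. Hence $G$ is a local diffeomorphism.

Let $z^*$ be a fixed point and $M=DG(z^*)$. The iteration $y\mapsto My$ is (3.1) with $r=0$ and with all functions replaced by their Hessian quadratic forms at $z^*$. This quadratic problem satisfies Assumptions 3.1–3.3 with the same constants. Its auxiliary function is a quadratic form $H$ in the state, and Lemma 3.2(iii) shows that $H$ takes negative values.

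At a fixed point $y_0$ of $M$, the vectors $h,d,\Delta u,\Delta v$ and the gradient of the augmented Lagrangian function all vanish. Thus $\nabla H(y_0)=0$, and

$$H(y+y_0)=H(y)\qquad\text{for all }y. \tag{3.14}$$

Suppose that $M$ has spectral radius at most one. By Lemma 3.1 and (3.5), the increments of a run tend to zero whenever $H$ is bounded below along it. Applied to the real and imaginary parts of an eigenvector, this shows that 1 is the only possible eigenvalue on the unit circle.

If $My_0=y_0$ and $My_1=y_1+y_0$, then $H$ is constant along the run $y_1+ky_0$ by (3.14). Hence $y_0=0$, so the eigenvalue 1 has no nontrivial Jordan block.

Consequently, every run of $M$ converges to a fixed point, where $H=0$. This is impossible for a run that starts with $H<0$. Therefore $M$ has an eigenvalue of modulus greater than one.

Countably many of the neighborhoods from Lemma 2.3 cover all fixed points of $G$. By [17, Theorem 3.2], every bounded run converges to a fixed point. It therefore eventually lies in one of countably many submanifolds of positive codimension. Preimages of null sets under a local diffeomorphism are null, which completes the proof. □

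### 3.5. The limiting method as $\tau\to\infty$

Fix a history $a$, and start from its entries $\hat u^0,\hat u^{-1},\hat v^{-1},\hat d^0$. Define $\hat u^{k+1}$ as the solution $u$ of the *coupled* system

$$
\begin{aligned}
0\in{}&\partial f_i(u_i)+\nabla\phi_i(u_i)-\nabla\phi_i(\hat u_i^k+\sigma_i\Delta\hat u_i^k)\\
&-P_i^{\rm T}\big[\nabla(g+\psi)(r-Pu)-\nabla\psi(\hat v^{k-1})-\hat d^k\big]\\
&+\beta P_i^{\rm T}\Big[\sum_{j\le i}P_j(u_j-\hat u_j^k)-\eta P(u-\hat u^k)\Big],\qquad i=1,\dots,l.
\end{aligned}\tag{3.15}
$$

Then put $\hat v^k=r-P\hat u^{k+1}$ and $\hat d^{k+1}=\rho\Delta\hat v^k$.

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold for some $\tau$, let (3.12) hold, and let $F$ be level-bounded. Fix all other parameters and a history with $u^0\in\operatorname{dom}f$. Then (3.15) has a unique solution at each step. For all large $\tau$ there is exactly one bounded run $\{z_\tau^k\}$ with this history, and for each fixed $k\ge0$,*

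$$u_\tau^k=\hat u^k+O(1/\tau),\qquad v_\tau^k=r-P\hat u^{k+1}+O(1/\tau).$$

**Proof.** For any $x=(x_1,\dots,x_l)$,

$$\sum_{j\le i}\langle P_jx_j,P_ix_i\rangle=\frac12\|Px\|^2+\frac12\sum_i\|P_ix_i\|^2\ge\Big(\frac12+\frac1{2l}\Big)\|Px\|^2 .$$

Together with (3.12), this shows that the operator in (3.15) has the form in Lemma 2.2. Here $\chi=\sum_i(f_i+\frac{\nu_i}2\|\cdot\|^2)$ and $\mu=\min_i(\ell_i-\nu_i)$. So (3.15) is uniquely solvable.

For large $\tau$, the bounded run exists and is unique by Corollary 3.1(i) and Theorem 3.2. By Theorem 3.1(i) and Lemma 3.2(iv), it is bounded uniformly in $k$ and $\tau$. Hence

$$e^k=\frac{w^k-w^{k+1}-\eta\beta h^{k+1}}{\tau\beta}=O(1/\tau).$$

Substitute $h^k=e^k-P\Delta u^{k+1}$ and $v^k=r-Pu^{k+1}+e^k$ into (3.2) and (3.4). Then $u_\tau^{k+1}$ solves (3.15) up to an error. This error is bounded by a constant times the sum of $\|e^k\|$ and the errors in $u^k,u^{k-1},v^{k-1},d^k$. Lemma 2.2 and induction on $k$ finish the proof. □

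**Remark 3.3.** For $l=1$, $\psi=0$, $\rho=0$ and $d^0=0$, the scheme (3.15) is

$$\hat u^{k+1}=\arg\min_u\Big\{F(u)+\frac{(1-\eta)\beta}2\|P(u-\hat u^k)\|^2+D_{\phi_1}(u,\hat u^k+\sigma_1\Delta\hat u^k)\Big\}.$$

This is an inertial Bregman proximal point step on $F$ itself. Already $V(a)=r-P\hat u^1+O(1/\tau)$ contains the result of the first such step.

## 4. Examples

### 4.1. An open set of convergent starting points

The next result shows that Assumptions 3.1–3.3 alone do not force the bounded starting points to be a null set.

**Proposition 4.1.** *Let $l=1$ and $(\tau,\eta)\in S_1$ with $\eta>0$. There is a scalar problem with level-bounded $F$ that satisfies Assumptions 3.1–3.3 and has the following property. Every run from a certain nonempty open set reaches $(u,v,w)=(0,0,0)$ after three iterations and stays there.*

**Proof.** Take $P=1$, $r=0$, $g=\psi=0$, $\rho=\sigma_1=0$ and $\phi_1(u)=\ell u^2/2$. Choose $\beta$, and then $\ell$, so large that Assumption 3.2 holds. Put

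$$\alpha=s-1,\qquad J=\beta+\ell,\qquad \vartheta=\frac{\eta\beta\tau}{J\alpha}\in(0,1),$$

and define

$$f(u)=J\Big[(1-\vartheta)u-\Big(1-\frac{\vartheta s}\alpha\Big)\frac{u^2}2\Big]\quad\text{on }[0,1],\qquad f=+\infty\quad\text{elsewhere}.$$

Since $\tau s>\alpha^2$, one has $-f''=\ell+\beta(1-\eta\tau s/\alpha^2)<\ell+t\beta$ on $(0,1)$. Thus Assumption 3.3 holds with $\nu_1=\ell+t\beta$.

Let $\Pi$ be the projection onto $[0,1]$. The $u$-step is

$$u^{k+1}=\Pi\Big(\frac{\alpha(x^k-1+\vartheta)}{\vartheta s}\Big),\qquad x^k=\frac{\ell u^k+w^k-\beta v^k}J .$$

For $k\ge1$ one has $q^k=0$. With $y^k=\alpha h^k/\tau$, relations (3.2) and (3.3) become

$$x^k=u^k-\vartheta y^k,\qquad y^{k+1}=-\alpha(y^k+\Delta u^{k+1}).$$

Suppose that $u^1=1$ and $y^1=1-s\theta/\alpha$ for some $\theta\in(0,1)$. Then $u^2=\theta$ and $y^2=\theta$. Next, $x^2=\theta(1-\vartheta)<1-\vartheta$, so $u^3=0$ and $y^3=0$. Hence $v^3=w^3=0$, and the run stays at this point.

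It remains to find an open set of such starting points. One has $u^1=1$ whenever $x^0>1-\vartheta+\vartheta s/\alpha$, and in that case $\beta h^1=w^0-\tau\beta(1+v^0)$. Thus it suffices that this strict inequality holds and $w^0-\tau\beta(1+v^0)$ lies in a certain open interval. Both conditions are open. They hold simultaneously for any given $u^0$, a large $v^0$ and a suitable $w^0$, since $\tau>1$. □

In this example $\nu_1/\ell_1=1+t\beta/\ell$ is independent of $\tau$ and can be arbitrarily close to one. Hence, for any $\epsilon>0$, the null-set conclusion obtained from Corollary 3.1(i) fails if $\nu_i<\ell_i$ is relaxed to $\nu_i<(1+\epsilon)\ell_i$.

### 4.2. Application to SCAD

The smoothly clipped absolute deviation (SCAD) model of [17, Section 4.1] has the form (1.1) with $l=1$, after the sign of $v$ is changed. It has $L_g=1$, and the standard SCAD penalty with parameter $c>2$ has $\nu_1=1/(c-1)$. The kernels used there are

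$$\phi_1(u)=\tfrac12u^{\rm T}(c_1I-\beta P^{\rm T}P)u,\qquad \psi(v)=\tfrac{c_2}2\|v\|^2,$$

with weights $c_1,c_2>0$. Let $\sigma_1\ge0$ and $\beta>1$, and suppose that

$$\beta(1-\eta)\ge8+10c_2+\tfrac52|\rho|,\qquad \frac{12-5\sigma_1}{16}\,c_1>\beta\|P\|^2+\frac1{c-1}.$$

Then Corollary 3.1(ii) and Theorem 3.2(i) apply. For every $(\tau,\eta)\in S_1$ and every data set $(P,r)$ satisfying these inequalities, almost every starting point gives an unbounded run. No level-boundedness is needed for this conclusion.

The experiments in [17] use $(\tau,\eta)=(0.2,1.1)\in S_2$, so they are not affected by these results.

## 5. Conclusion

On the region $S_1$, boundedness of the SCIB-ADMM is a substantial condition on the starting point. For level-bounded problems with strongly convex subproblems it can always be satisfied. Under the gap condition it amounts to $m$ exact equations, and for large $\tau$ their solution encodes a step of an unsplit implicit method. For smooth KL problems with complete inertia it fails almost everywhere, throughout the region. The nonsmooth problems that violate the gap condition are not classified here. Proposition 4.1 shows that some of them have open sets of convergent starting points.
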